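\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\bF}{\mathbf F}
\newcommand{\sD}{\mathsf D}
\newcommand{\sL}{\mathsf L}
\newcommand{\sn}{\mathsf n}
\newcommand{\su}{\mathsf u}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Convergence Rates for Variance-Reduced\\ Stochastic Particle-Optimization Sampling}
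\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic particle-optimization sampling (SPOS) moves $M$ particles by a Stein interaction combined with Langevin dynamics. Zhang, Zhao and Chen introduced three variance-reduced versions: SAGA-POS, SVRG-POS and SVRG-POS$^+$. Their 2-Wasserstein bounds require strong convexity and weak interaction, have a particle error of order $M^{-1/2}$, and deteriorate with the size of the dataset or the epoch length. We prove that, after $T$ steps of size $h$, the law of a particle of SAGA-POS or SVRG-POS is within $\mathcal O(e^{-chT}+1/M+h)$ of the target. The bound and the admissible step size are uniform in the number of particles, the size of the dataset, the batch size and the epoch length. The target is smooth and satisfies a log-Sobolev inequality, the interaction may have any strength, and the constants are polynomial in the parameters of the problem. For SVRG-POS$^+$ we replace a non-vanishing subsampling error by one of first order in $h$. A Gaussian example shows that the rate $1/M+h$ is optimal for these algorithms.
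\end{abstract}

\tableofcontents

\section{Introduction}

Two widely used approaches to Bayesian sampling on large datasets are stochastic gradient Langevin dynamics (SGLD) \cite{WT} and Stein variational gradient descent (SVGD) \cite{LW}. Stochastic particle-optimization sampling (SPOS) \cite{SPOS}, also studied as noisy or Langevin-regularized SVGD, adds the two updates together. Its error has three sources: the finite number $M$ of particles, the step size $h$, and the use of $B$ out of $N$ data points in each gradient.

To control the last of these, the SAGA \cite{SAGA} and SVRG \cite{SVRG} estimators were brought to Langevin dynamics in \cite{Dubey,CFMBJ,ZXG}, and to SPOS by Zhang, Zhao and Chen \cite{ZZC}. For SAGA-POS, with the dimension and the smoothness constants fixed, their bound on the 2-Wasserstein error has the order
\begin{equation}\label{eq:old}
e^{-chT}+\frac1{\sqrt M}+hM^{1/2-\alpha}+\frac{h\sqrt N}{BM^{\alpha}},\qquad h\lesssim \frac BN .
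\end{equation}
It assumes a strongly convex potential and a Langevin drift that dominates the interaction. The exponent $\alpha>0$ comes from an additional hypothesis in their appendix. Without that hypothesis their argument gives $\alpha=0$.

Later work has removed the weak-interaction condition for exact gradients. Priser, Bianchi and Salim \cite{PBS} proved long-time consistency for decreasing steps, without a rate. Banerjee and Kim \cite{BK}, building on the joint-entropy method of \cite{BBG}, treated the continuous-time system under a log-Sobolev inequality. Their estimates give a one-particle Wasserstein error of order $e^{-ct}+M^{-1/2}$. For other particle systems, marginal errors of order $1/M$ were obtained by Lacker \cite{La}, and uniformly in time by Lacker and Le~Flem \cite{LLF} under a weak-interaction condition. Li, Wang and Jin \cite{LWJ} obtained the entropy rate $M^{-2}+h^2$ for the random batch method on finite time intervals. Variance reduction under log-Sobolev inequalities is analyzed in \cite{KS} for one chain and in \cite{SWN} for mean-field Langevin dynamics. For a single SGLD chain, the bias is known to be of first order in $h$ \cite{LiW,PW,XR}.

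These results do not combine into a first-order bound for variance-reduced SPOS. The drift is in general neither contractive nor globally Lipschitz, and the gradient estimators depend on the past. Most importantly, all particles use the same minibatch. For one chain, the Gaussian noise of a step masks the minibatch error. For the joint system the signal-to-noise ratio of a step is $M$ times larger, so this mechanism is not uniform in $M$.

In this paper, we show that for the same algorithm \eqref{eq:old} can be replaced by
\[
e^{-chT}+\frac1M+h,\qquad h\lesssim1,
\]
with no convexity or weak-interaction assumption. We prove corresponding bounds for SVRG-POS and SVRG-POS$^+$, and a lower bound of order $1/M+h$. The proof treats the minibatches in two different ways. To control the joint law, we reveal all of them in advance and compensate for their predicted effect. To control one particle, we hide them and use only what that particle's own path shows.

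\section{Preliminaries}

\subsection{Stochastic gradient MCMC}
The target is a probability measure $\mu^*\propto e^{-U}$ on $\R^d$, and $F=\nabla U=\sum_{j=1}^NF_j$. For $\beta>0$ we write $\gamma=\beta^{-1}$. The diffusion $\mathrm d\theta_t=-\gamma F(\theta_t)\dd t+\sqrt{2\gamma}\dd W_t$ preserves $\mu^*$. SGLD is its Euler scheme with $F$ replaced by a minibatch estimate. For a probability measure $\nu=f\mu^*$, the relative entropy and Fisher information are
\[
\KL(\nu\|\mu^*)=\int\log f\dd\nu,\qquad \cI(\nu\|\mu^*)=\int|\nabla\log f|^2\dd\nu .
\]

\subsection{Stein variational gradient descent}
As in \cite{ZZC}, the kernel is $K(z)=\exp(-|z|^2/(2\eta^2))$. In a configuration $x=(x_1,\dots,x_M)$, SVGD gives particle $i$ the velocity
\[
V_i(x)=\frac1M\sum_{q=1}^M\big[-K(x_i-x_q)F(x_q)-(\nabla K)(x_i-x_q)\big].
\]
The second term is the derivative of the kernel in its second argument. This is the repulsive sign of \cite{LW}, for which $\mu^*$ is stationary in the mean-field limit, and we read the update of \cite{ZZC} with this convention.

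\subsection{Stochastic particle-optimization sampling}
Given estimates $G_k^{(i)}$ of $F(\theta_k^{(i)})$ and independent standard Gaussian vectors $\xi_k^{(i)}$, SPOS iterates
\begin{align}\label{eq:spos}
\theta_{k+1}^{(i)}={}&\theta_k^{(i)}-h\gamma G_k^{(i)}+\sqrt{2\gamma h}\,\xi_k^{(i)}\nonumber\\
&-\frac hM\sum_{q=1}^M\Big[K(\theta_k^{(i)}-\theta_k^{(q)})G_k^{(q)}+(\nabla K)(\theta_k^{(i)}-\theta_k^{(q)})\Big].
\end{align}
The initial particles are exchangeable, and independent of the Gaussian vectors and the minibatches. All particles then have the same law $\mu_T$ after $T$ steps. This is the law estimated in the proofs of \cite{ZZC}.

\section{Variance Reduction in SPOS}\label{sec:alg}
We recall the three algorithms of \cite{ZZC}. In each of them $I_k$ consists of $B$ independent uniform draws from $\{1,\dots,N\}$ and is shared by all particles.

\subsection{SAGA-POS}
Let $l(k,j)$ be the last step $l<k$ with $j\in I_l$, or $0$ if there is none. The algorithm stores the gradients computed at these steps and uses
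\begin{equation}\label{eq:G}
G_k^{(i)}=\sum_{j=1}^NF_j(\theta^{(i)}_{l(k,j)})+\frac NB\sum_{j\in I_k}\Big[F_j(\theta_k^{(i)})-F_j(\theta^{(i)}_{l(k,j)})\Big].
\end{equation}

\subsection{SVRG-POS}
With epoch length $\tau$, Option II uses \eqref{eq:G} with $l(k,j)=\tau\lfloor k/\tau\rfloor$. The first sum is then a full gradient at a snapshot. Under Option I, at the end of each epoch the whole system is moved back by a uniformly random number of steps in $\{0,\dots,\tau-1\}$, and the next snapshot is taken there.

\subsection{SVRG-POS$^+$}
This is Option II with the full gradient at the snapshot $l=\tau\lfloor k/\tau\rfloor$ replaced by $\frac Nb\sum_{j\in J_l}F_j(\theta_l^{(i)})$. The shared batch $J_l$ consists of $b$ independent uniform draws and is kept for the whole epoch.

\section{Convergence Analysis}\label{sec:analysis}
We measure the error by the 2-Wasserstein distance $\W(\mu_T,\mu^*)$, under the following assumptions.

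\begin{assumption}\label{a1}
There are constants $\lambda,L>0$ and $R_0\ge0$ such that:
\begin{itemize}
\item $\KL(\nu\|\mu^*)\le\cI(\nu\|\mu^*)/(2\lambda)$ for all $\nu$;
\item each $F_j$ is $(L/N)$-Lipschitz;
\item $\E|\theta_0^{(1)}-\theta^*|^{16}\le(R_0^2d)^8$, where $\theta^*$ is a minimizer of $U$.
\end{itemize}
\end{assumption}
\begin{assumption}\label{a2}
$\nabla F$ is $D_F$-Lipschitz in operator norm.
\end{assumption}
\begin{assumption}[for SVRG-POS$^+$ only]\label{a3}
$|NF_j(\theta)-F(\theta)|^2\le d\sigma^2$ for all $j$ and $\theta$.
\end{assumption}

\begin{remark}
(i) The log-Sobolev inequality holds for $\lambda$-strongly convex potentials and is preserved, with another constant, by bounded perturbations. A minimizer exists by Lemma~\ref{lem:U}. (ii) Unlike \cite{ZZC}, we do not assume that $F$ is bounded, that $K$ is concave, or that $\beta$ is small. Smoothness of each $F_j$ is also required by the theorems of \cite{CFMBJ} on which \cite{ZZC} relies. (iii) Assumption~\ref{a3} is the third assumption of \cite{ZZC}, imposed for each index $j$. The conditions on the target hold for logistic regression with a Gaussian prior.
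\end{remark}

Put $\varsigma=\sigma/\sqrt b$ for SVRG-POS$^+$ and $\varsigma=0$ otherwise, and let
\[
\kappa=\max\{2,\ L,\ \lambda,\ \lambda^{-1},\ D_F,\ \beta,\ \beta^{-1},\ \sqrt d/\eta,\ R_0,\ \varsigma\}.
\]
Throughout, $C$ denotes a constant that depends only on $\kappa$ and is at most an absolute power of $\kappa$. It has no other dependence on $d,M,N,B,b,\tau,h$ or $T$.

\begin{theorem}[SAGA-POS]\label{t1}
Under Assumptions \ref{a1} and \ref{a2} there is a constant $C$ such that, for $h\le1/C$ and all $M,N,B\ge1$ and $T\ge0$,
\begin{equation}\label{eq:main}
\W(\mu_T,\mu^*)\le Cd\left[\exp\Big(-\frac{\lambda hT}{2\beta}\Big)+\frac1M+h\Big(1+\frac d{B^2}\Big)\right].
\end{equation}
\end{theorem}

\begin{theorem}[SVRG-POS]\label{t2}
Under the same conditions, Option II satisfies \eqref{eq:main} for every $\tau\ge1$. Option I satisfies \eqref{eq:main} for every $\tau\ge1$ and every multiple $T$ of $\tau$, with the exponential replaced by $\exp(-\frac T{12}\min\{\lambda h/\beta,1/\tau\})$.
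\end{theorem}

\begin{theorem}[SVRG-POS$^+$]\label{t3}
Under Assumptions \ref{a1}--\ref{a3} there is a constant $C$ such that, for $h\le1/C$ and all $M,N,B,\tau\ge1$ and $T\ge0$,
\[
\W(\mu_T,\mu^*)\le Cd\left[\exp\Big(-\frac{\lambda hT}{2\beta}\Big)+\frac1M+h\Big(1+\frac d{B^2}\Big)+\min\{1,\tau h\}\,\varsigma(1+d\varsigma)\right].
\]
\end{theorem}

The joint dependence on $M$ and $h$ cannot be improved, even without gradient noise.

\begin{theorem}[Lower bound]\label{t4}
Let $d=1$, $F_j=F/N$ and $\theta_0^{(i)}=0$, so that SAGA-POS, SVRG-POS (Option II) and SVRG-POS$^+$ coincide. For every $\beta>0$ there are $c,h_0,\eta_0>0$ and $a>1$ with the following property. For all $M\ge1$, $h\le h_0$ and $\eta\ge\eta_0$, at least one of the targets $\mathcal N(0,1)$ and $\mathcal N(0,1/a)$ has
\[
\limsup_{T\to\infty}\W(\mu_T,\mu^*)\ge c\Big(\frac1M+h\Big).
\]
\end{theorem}

Compared with \eqref{eq:old}, Theorem~\ref{t1} squares the particle error. It also removes $M$ and $N$ from the coefficient of $h$ and removes the restriction $h\lesssim B/N$. For SVRG-POS, the bounds of \cite{ZZC} with $\alpha=0$ contain $\sqrt{h/B}$ under Option I and $h\tau/\sqrt B$ under Option II. Theorem~\ref{t2} replaces both by $h$. For SVRG-POS$^+$, their bound contains $\sqrt{d/b}$, which does not vanish with $h$. The corresponding term of Theorem~\ref{t3} is $\mathcal O(\tau h)$, so the snapshot batch need not grow as the required accuracy increases.

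\begin{remark}
(i) The algorithms are invariant under the rescaling $\theta\mapsto\sqrt L\,\theta$, which turns $(L,\lambda,D_F,\eta,R_0,\sigma,h)$ into $(1,\lambda/L,D_FL^{-3/2},\eta\sqrt L,R_0\sqrt L,\sigma/\sqrt L,Lh)$. When $L$ and $\lambda$ both grow with $N$, the theorems should be applied in these units. (ii) For $\eta\gtrsim\sqrt d$ and $B\ge\sqrt d$, the bound \eqref{eq:main} is linear in $d$. It is polynomial in $d$ for every fixed bandwidth. We do not claim optimality in $d$, $\kappa$ or $\varsigma$. (iii) By Theorem~\ref{t4}, adding particles does not remove the error of order $h$. In particular, the step size cannot in general grow like $M^\alpha$ at fixed accuracy, as was suggested in \cite{ZZC}.
\end{remark}

\begin{remark}[Method and sources]
We construct a process $Z$ within distance $\mathcal O(h)$ of the algorithm, up to a transient. Its drift error is $\mathcal O(h)$ when seen from a single particle (Proposition~\ref{prop:Z}). For each time $t$, a second process, which knows all the minibatches, ends exactly at $Z_t$ and has squared drift error $\mathcal O(h)$ per particle. This bounds the joint log-density of $Z_t$ by $\mathcal O(1+Mh)$ in $L^2$ (Proposition~\ref{prop:joint}). Empirical fluctuations therefore have size $(1/M+h)^{1/2}$, and Proposition~\ref{prop:one} shows that only their square affects one particle.

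The divergence identity in Lemma~\ref{lem:drift}(e) is from \cite{BBG}, and \cite{BK} combined it with a log-Sobolev inequality. Auxiliary processes that absorb local errors appear in error-feedback analysis \cite{SK} and in shifted composition \cite{AC}. The masking of minibatch noise by Gaussian noise is exploited for single chains in \cite{DNR,PW}. The symmetrization in Lemma~\ref{lem:self} is classical for self-normalized sums; see \cite{PLS}.
\end{remark}

\section{Conclusion}
We have shown that the worst-case long-run error of a particle of variance-reduced SPOS has order $1/M+h$. For SAGA-POS and SVRG-POS the upper bound is uniform in the size of the dataset and in the age of the stored gradients, although all particles share each minibatch. The results concern the law of one particle and do not assert that SPOS is cheaper than independent Langevin chains. The optimal dependence on the dimension and the condition number is left open.

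\appendix

\section{Details of the notation}\label{app:not}

\paragraph{Configurations.}
Let $\Pi=(\mu^*)^{\otimes M}$. For $x\in(\R^d)^M$ let $m_x$ be its empirical measure, and put
\[
|x|_M^2=\frac1M\sum_i|x_i|^2,\qquad \sL(x)=1+\frac{|x|_M}{\sqrt d},\qquad \bF(x)=(F(x_i))_{i\le M},
\]
\[
\sD(x)=-\gamma\bF(x)+V(x),\qquad (A(x)z)_i=\gamma z_i+\frac1M\sum_qK(x_i-x_q)z_q .
\]
For a random configuration $Z=(Z^i)_{i\le M}$ let $\|Z\|_p^p=\frac1M\sum_i\E|Z^i|^p$. For $p\ge2$ this norm dominates the $L^p$ norm of $|Z|_M$. Every configuration that we build from the algorithm is exchangeable, so that $\|Z\|_p=\|Z^1\|_{L^p}$. We set
\[
\ell=\min\{1,\tau h\},\qquad \varrho=h(1+d/B^2)+\ell\varsigma(1+d\varsigma).
\]
Terms involving $\varsigma$ are present only for SVRG-POS$^+$.

\paragraph{Gradient errors.}
Let $\Theta_k=(\theta_k^{(i)})_i$. Until the end of Appendix~\ref{app:proof} we exclude Option I, but allow SVRG-POS arbitrary deterministic snapshot times. Then $G_k^{(i)}=F(\theta_k^{(i)})+\zeta_k^i+\chi_k^i$, where
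\begin{equation}\label{eq:zeta}
\zeta_k^i=\Big(\frac NB\sum_{j\in I_k}-\sum_{j=1}^N\Big)\Big[F_j(\theta_k^{(i)})-F_j(\theta^{(i)}_{l(k,j)})\Big].
\end{equation}
For SVRG-POS$^+$, $\chi_k^i=\frac Nb\sum_{j\in J_l}F_j(\theta_l^{(i)})-F(\theta_l^{(i)})$ with $l=\tau\lfloor k/\tau\rfloor$. Otherwise $\chi_k=0$. We realize the Gaussian vectors as normalized increments of a Brownian motion $W$ in $\R^{Md}$. Then $\Theta_k=X_{kh}$, where
\[
\mathrm dX_t=c_t\dd t+\sqrt{2\gamma}\dd W_t,\qquad c_t=\sD(\Theta_k)-A(\Theta_k)(\zeta_k+\chi_k)\quad\text{for }t\in[kh,(k+1)h).
\]

\paragraph{Filtrations.}
Let $Z_0\sim\Pi$ be independent of the algorithm. We use three filtrations.
\begin{itemize}
\item $\cF_t$ is generated by $Z_0$, $\Theta_0$, $(W_s)_{s\le t}$ and \emph{all} minibatches, including future ones. The process $W$ is an $(\cF_t)$-Brownian motion.
\item $\cG_k$ is generated by $Z_0$, $\Theta_0$, $(W_s)_{s\le kh}$, $(I_l)_{l<k}$ and $(J_l)_{l\le k}$. Omitting $J_k$ gives $\cG_k^-$.
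\item $\cF_t^i$ is generated by $Z_0^i$ and $(X_s^i)_{s\le t}$. Note that $\cF^i_{kh}\subset\cG_k^-$.
\end{itemize}
For a process $R$ we write $\widehat R_t^{\,i}=\E[R_t^i\mid\cF_t^i]$, using the same progressively measurable version for every $i$.

We call $R$ \emph{step-centered} if, for $t\in[kh,(k+1)h)$, it is $\cG_{k+1}$-measurable and has mean zero given $\cG_k$. We call it \emph{epoch-centered} if, for $t\in[n\tau h,(n+1)\tau h)$, it is $\cG^-_{(n+1)\tau}$-measurable and has mean zero given $\cG^-_{n\tau}$.

\section{Known results used in the proofs}

\paragraph{Functional inequalities \cite{OV,Le}.}
The measure $\Pi$ satisfies the log-Sobolev inequality with the same constant $\lambda$. Both $\mu^*$ and $\Pi$ satisfy Talagrand's inequality $\W^2\le\frac2\lambda\KL$. Consequently,
\begin{equation}\label{eq:conc}
\Pi(\dist(\cdot,\mathcal A)\ge r)\le2e^{-\lambda r^2/4}\qquad\text{whenever }\Pi(\mathcal A)\ge1/2 .
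\end{equation}
Relative entropy with respect to $\Pi$ is at least the sum of the marginal relative entropies.

\paragraph{Martingales in Hilbert space \cite{Pi}.}
For fixed vectors $z_n$ and independent uniform signs $\epsilon_n$,
\begin{equation}\label{eq:hoeff}
\mathbb P\Big(\big\|\textstyle\sum\epsilon_nz_n\big\|>r\big(\sum\|z_n\|^2\big)^{1/2}\Big)\le2e^{-r^2/2}.
\end{equation}
For martingale differences $d_n$ and $p\ge2$, Burkholder's inequality gives $\|\sum d_n\|_{L^p}^2\le c_p\sum\|d_n\|_{L^p}^2$. Let $w$ be a deterministic function with values in $[0,1]$ and $\int w\le m$. Splitting the integral into steps or epochs gives
\begin{equation}\label{eq:mart}
\Big\|\int w(s)R_s\dd s\Big\|_8^2\le C\,m\min\{m,h'\}\sup_{s:\,w(s)>0}\|R_s\|_8^2,
\end{equation}
with $h'=h$ for step-centered $R$ and $h'=\tau h$ for epoch-centered $R$. The same inequality holds with $\widehat R$ on both sides. Indeed, by the tower property, $\widehat R^{\,i}$ is centered on the same blocks in the filtration $(\cF_t^i)$.

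\paragraph{The filtering equation \cite{FKK}.}
On a filtered space with Brownian motion $W$, let $O_t=\int_0^ta_s\dd s+\sqrt{2\gamma}\,W_t$ with $a$ progressively measurable. Let the random vector $S$ and the $\sigma$-field $\cG$ be measurable at time zero, and put $\mathcal O_t=\cG\vee\sigma(O_s:s\le t)$. If $S$ and $a_s$ have bounded fourth moments, then
\[
\E[S\mid\mathcal O_t]=\E[S\mid\cG]+(2\gamma)^{-1/2}\int_0^t\operatorname{Cov}(S,a_s\mid\mathcal O_s)\dd\overline W_s
\]
for an $(\mathcal O_t)$-Brownian motion $\overline W$. The squared Hilbert--Schmidt norm of the covariance is at most $\E[|S|^2\mid\mathcal O_s]\,\E[|a_s|^2\mid\mathcal O_s]$. If $\E[S\mid\cG]=0$, the Burkholder--Davis--Gundy inequality therefore gives
\begin{equation}\label{eq:filter}
\big\|\E[S\mid\mathcal O_t]\big\|_{L^8}\le C\sqrt t\,\|S\|_{L^{16}}\sup_{s\le t}\|a_s\|_{L^{16}} .
\end{equation}

\paragraph{Entropy calculus.}
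The following lemma is standard. We include its justification because our drifts depend on the past.

\begin{lemma}\label{lem:chain}
Let $\mathrm dY_s=(-\gamma\bF(Y_s)+a_s)\dd s+\sqrt{2\gamma}\dd W_s$ on $[0,t]$, with $Y_0\sim\Pi$, $a$ progressively measurable and $\E\int_0^t|a_s|^2\dd s<\infty$. Then $Y_s$ has a density $f_s$ with respect to $\Pi$. The functions differentiated below are absolutely continuous, and the identities hold for almost every $s$.
\begin{enumerate}
\item[(a)] If $a$ is bounded, then $f\in L^2(0,t;H^1(\Pi))$, and for $\Phi\in C^2([0,\infty))$ with $\Phi''$ bounded,
\[
\frac{\mathrm d}{\mathrm ds}\int\Phi(f_s)\dd\Pi=-\gamma\int\Phi''(f_s)|\nabla f_s|^2\dd\Pi+\E\big[a_s\cdot(\Phi''(f_s)\nabla f_s)(Y_s)\big].
\]
\item[(b)] In general, $\int_0^t\cI(f_s\Pi\|\Pi)\dd s<\infty$ and
\[
\frac{\mathrm d}{\mathrm ds}\KL(f_s\Pi\|\Pi)=-\gamma\,\cI(f_s\Pi\|\Pi)+\E[a_s\cdot\nabla\log f_s(Y_s)].
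\]
\end{enumerate}
\end{lemma}
\begin{proof}
The laws of $Y_s$ solve the Fokker--Planck equation with drift $-\gamma\bF+\bar a_s$, where $\bar a_s(y)=\E[a_s\mid Y_s=y]$. For bounded $a$, Lions' theorem \cite{LM} gives a solution $f\in L^2(H^1(\Pi))$, with $\partial_sf\in L^2(H^1(\Pi)')$ and $f_0=1$, of
\[
\langle\partial_sf,u\rangle=\int(f\bar a-\gamma\nabla f)\cdot\nabla u\dd\Pi\qquad(u\in H^1(\Pi)).
\]
Testing with the negative part of $f$ and with $1$ shows that $f_s$ is a probability density. By the superposition principle \cite{Tr}, a weakly continuous probability solution with integrable drift is the flow of marginals of a weak solution of the corresponding SDE. That solution is unique in law by Girsanov's theorem. Thus $f_s\Pi$ is the law of $Y_s$, and testing with $\Phi'(f)$ gives (a).

Take $\Phi(r)=(r+\epsilon)\log(r+\epsilon)$ in (a), use Young's and Jensen's inequalities, and let $\epsilon\downarrow0$. This gives
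\[
\KL(f_t\Pi\|\Pi)+\frac\gamma2\int_0^t\cI(f_s\Pi\|\Pi)\dd s\le\frac1{2\gamma}\E\int_0^t|a_s|^2\dd s .
\]
For general $a$, let $Y^n$ be driven by $a^n=a\mathbf 1_{\{|a|\le n\}}$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:trunc}
\sup_{s\le t}|Y_s^n-Y_s|\le e^{\gamma Lt}\int_0^t|a_s^n-a_s|\dd s\longrightarrow0,
\end{equation}
so the entropy bound persists by lower semicontinuity. The laws therefore solve a continuity equation with square-integrable velocity $\bar a-\gamma\nabla\log f$. Since $\nabla^2U\succeq-LI$, the Wasserstein chain rule for relative entropy \cite[\S10.1.2, \S10.4]{AGS} applies. It states that the derivative of the entropy is the $L^2(f_s\Pi)$ inner product of this velocity with $\nabla\log f_s$, which is (b).
\end{proof}

\section{Proof of Theorems \ref{t1}--\ref{t3}}\label{app:proof}

\subsection{The potential and the drift}

\begin{lemma}\label{lem:U}
$U$ attains its minimum. After normalizing so that $\theta^*=0$ and $U(0)=0$,
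\[
|F(x)|^2\le2LU(x),\qquad |x|^2\le C(U(x)+d),\qquad U(x)\le C(|F(x)|^2+d).
\]
Moreover $\mu^*(|F|^2)\le Ld$ and $\mu^*(|x|^{16})\le(Cd)^8$.
\end{lemma}
\begin{proof}
Let $k(x)=\KL(\mathcal N(x,I/L)\|\mu^*)$ and let $\xi$ be standard Gaussian. Since $|\E U(x+\xi/\sqrt L)-U(x)|\le d/2$, we have
\[
|k(x)-k(y)-U(x)+U(y)|\le d .
\]
The relative Fisher information of $\mathcal N(x,I/L)$ is $\E|F(x+\xi/\sqrt L)-\sqrt L\xi|^2\le2|F(x)|^2+8Ld$. Hence $0\le k(x)\le(|F(x)|^2+4Ld)/\lambda$. Talagrand's inequality gives $|x-y|^2\le4(k(x)+k(y))/\lambda$. So $U$ is coercive, and taking $y=0$ gives the second and third inequalities. The first is the usual consequence of smoothness. Finally $\mu^*(|F|^2)=\mu^*(\tr\nabla F)\le Ld$. This bounds the second moment by $Cd$, and \eqref{eq:conc} with $M=1$ bounds the sixteenth.
\end{proof}

We keep this normalization. Let $\mathbb H$ be the complex $L^2$ space of $\omega\sim\mathcal N(0,\eta^{-2}I)$, regarded as a real Hilbert space. Define
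\[
\phi(y)=e^{\mathrm i\omega\cdot y}\in\mathbb H,\qquad \psi=\nabla\phi-F\phi\in\mathbb H^d,\qquad v(x)=m_x(\psi).
\]
Then $\langle\phi(y),\phi(y')\rangle=K(y-y')$, and $V_i(x)=\langle\phi(x_i),v(x)\rangle$ componentwise. Integration by parts gives $\mu^*(\psi)=0$. The map $\phi$ has norm one and is $\eta^{-1}$-Lipschitz, and $\|\psi\|^2=|F|^2+d/\eta^2$. Since $\E|\omega|^2(\omega\cdot u)^2=(d+2)|u|^2/\eta^4$,
\begin{equation}\label{eq:psi}
\|\psi(y')-\psi(y)\|\le\Big(L+\frac{|F(y)|}\eta+\frac{\sqrt{d+2}}{\eta^2}\Big)|y'-y|\le C\Big(1+\frac{|y|}{\sqrt d}\Big)|y'-y| .
\end{equation}

\begin{lemma}\label{lem:drift}
For all configurations $x,y,z$ the following hold.
\begin{enumerate}
\item[(a)] $|V_i(y)|\le\|v(y)\|\le C\sqrt d\,\sL(y)$ and $\|v(x)-v(y)\|\le C\sL(y)|x-y|_M$. Also
\[
|\sD_i(x)-\sD_i(y)|\le C\sL(y)(|x_i-y_i|+|x-y|_M).
\]
\item[(b)] $|(A(x)z)_i|\le\gamma|z_i|+|z|_M$, and
\[
|((A(x)-A(y))z)_i|\le\min\{1,(|x_i-y_i|+|x-y|_M)/\eta\}\,|z|_M .
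\]
\item[(c)] If $w\sim\mathcal N(0,2\gamma sI_{Md})$, then $|\E\sD_i(x+w)-\sD_i(x)|\le Csd\,\sL(x)$.
\item[(d)] $\frac1M\bF(x)\cdot V(x)=\langle m_x(\nabla\phi),v(x)\rangle-\|v(x)\|^2\le d/(4\eta^2)$.
\item[(e)] $(\dv V-\bF\cdot V)(x)=M\|v(x)\|^2-m_x(\tr\nabla F)-d/\eta^2\ge-Cd$.
\item[(f)] There is a set $\mathcal A$ with $\int e^{\lambda\dist(\cdot,\mathcal A)^2/8}\dd\Pi\le3$ and $M\|v(x)\|^2\le C(d+\dist(x,\mathcal A)^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:psi}, Cauchy--Schwarz, and
\[
|V_i(x)-V_i(y)|\le\|v(x)-v(y)\|+\|v(y)\|\,|x_i-y_i|/\eta .
\]
The formula $K(z)=\E\cos(\omega\cdot z)$ bounds the operator norms of $\nabla K$, $\nabla^2K$ and $\nabla^3K$ by $\eta^{-1}$, $\eta^{-2}$ and $2\eta^{-3}$. Together with $0\le K\le1$ this gives (b).

For (c), put $u=w_i-w_q$, $\delta K=K(x_i-x_q+u)-K(x_i-x_q)$ and $\delta F=F(x_q+w_q)-F(x_q)$. The increment of $K(x_i-x_q)F(x_q)$ is $\delta K\,F(x_q)+K(x_i-x_q)\,\delta F+\delta K\,\delta F$. By Taylor's formula its mean has norm at most
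\[
\frac{|F(x_q)|}{2\eta^2}\E|u|^2+\frac{D_F}2\E|w_q|^2+\frac L\eta\E|u||w_q|\le Csd\Big(1+\frac{|x_q|}{\sqrt d}\Big).
\]
In the same way, the mean increments of $F(x_i)$ and $(\nabla K)(x_i-x_q)$ are at most $Csd$. Now average over $q$.

Part (d) uses $m_x(F\phi)=m_x(\nabla\phi)-v(x)$ and $\|\nabla\phi\|^2=d/\eta^2$. For (e), differentiation gives
\[
\dv_{x_i}V_i-F(x_i)\cdot V_i=\langle\psi(x_i),v\rangle+\tfrac1M\langle\phi,\dv\psi\rangle(x_i),\qquad \langle\phi,\dv\psi\rangle=-\tr\nabla F-d/\eta^2,
\]
and we sum over $i$.

For (f), we have $\int\|v\|^2\dd\Pi=\mu^*(\|\psi\|^2)/M\le Cd/M$ and $\int\sL\dd\Pi\le C$. By Markov's inequality, $\mathcal A=\{M\|v\|^2\le Cd,\ \sL\le C\}$ has measure at least $1/2$ for a suitable $C$. Integrate \eqref{eq:conc} for the first claim, and apply (a) with $y\in\mathcal A$ for the second.
\end{proof}

\subsection{Moments of the algorithms}

\begin{lemma}\label{lem:mom}
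For $h\le1/C$ and all $t$ and $k$,
\[
\|X_t\|_{16}+\|c_t\|_{16}\le C\sqrt d,\qquad\|\zeta_k\|_{16}\le C\sqrt{d/B},\qquad\|\chi_k\|_{16}\le C\varsigma\sqrt d .
\]
\end{lemma}
\begin{proof}
The bound on $\chi_k$ follows from Assumption~\ref{a3} and Burkholder's inequality.

Let $\cS$ be either $\{1,\dots,M\}$ or $\{1\}$, and write $\langle x,y\rangle_\cS=|\cS|^{-1}\sum_{i\in\cS}x_i\cdot y_i$, with seminorm $|\cdot|_\cS$. The event $\{l(k,j)=l\}$ is either deterministic or determined by $I_l,\dots,I_{k-1}$. It is therefore independent of $\Theta_l$, and $\E|\Theta_{l(k,j)}|_\cS^{16}\le\max_{l\le k}\E|\Theta_l|_\cS^{16}$. Given $\cG_k$, the vector \eqref{eq:zeta} is an average of $B$ independent centered terms. Hence
\begin{equation}\label{eq:zmom}
\E|\zeta_k|_\cS^{16}\le CB^{-8}\max_{l\le k}\E|\Theta_l|_\cS^{16}.
\end{equation}

Put $\cU(x)=d+|\cS|^{-1}\sum_{i\in\cS}U(x_i)$, $a_k=\E\,\cU(\Theta_k)^8$ and $\bar a_k=\max_{l\le k}a_l\ge d^8$. We claim that
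\begin{equation}\label{eq:two}
\E|c_{kh}|_\cS^{16}\le C\bar a_k,\qquad
\E[\langle\bF(\Theta_k),c_{kh}\rangle_\cS\mid\cG_k]\le-\frac\gamma2|\bF(\Theta_k)|_\cS^2+E_k,
\end{equation}
where $\|E_k\|_{L^8}\le Cd$. Consider first $\cS=\{1,\dots,M\}$. The first inequality follows from Lemma~\ref{lem:U}, Lemma~\ref{lem:drift}(a,b) and \eqref{eq:zmom}. For the second, $\E[c_{kh}\mid\cG_k]=-\gamma\bF+V-A\chi_k$. We apply Lemma~\ref{lem:drift}(d) to $V$ and Young's inequality to $A\chi_k$.

Since $|\bF|_\cS^2\le2L\,\cU$, the Hessian of $\cU^8$ is bounded by $C\cU^7$ relative to $|\cdot|_\cS^2$. Also $\cU(x+sz)\le C(\cU(x)+|z|_\cS^2)$ for $0\le s\le1$. Therefore
\[
\cU(x+z)^8\le\cU(x)^8+8\,\cU(x)^7\langle\bF(x),z\rangle_\cS+C\big(\cU(x)^7|z|_\cS^2+|z|_\cS^{16}\big).
\]
Take $x=\Theta_k$ and $z=hc_{kh}+\sqrt{2\gamma h}\,\xi_k$. Use \eqref{eq:two}, H\"older's inequality and $\cU\le C(|\bF|_\cS^2+d)$. For $h\le1$ we obtain
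\[
a_{k+1}\le(1-h/C_0)a_k+Chd\,\bar a_k^{7/8}+Ch^2\bar a_k,
\]
where $C_0$ is a constant of the same type as $C$. For $h\le1/C$, Young's inequality gives $a_{k+1}\le(1-h/(2C_0))\bar a_k+Chd^8$. Since $a_0\le Cd^8$, induction gives $\bar a_k\le Cd^8$.

It follows that $|V_1(\Theta_k)|$, $|\zeta_k|_M$ and $|(A(\Theta_k)\chi_k)_1|$ have $L^{16}$ norm at most $C\sqrt d$. So \eqref{eq:two} also holds for $\cS=\{1\}$, now with Young's inequality applied to $V_1$ as well. The same induction gives $\|\Theta_k\|_{16}\le C\sqrt d$. The remaining bounds follow from \eqref{eq:zmom} and \eqref{eq:two}.
\end{proof}

We will often use the following consequence of Lemmas \ref{lem:drift}(a) and \ref{lem:mom}: for $p\in\{2,4,8\}$ and any random configuration $Y$,
\begin{equation}\label{eq:lip}
\|\sD(Y)-\sD(X_t)\|_p\le C\|Y-X_t\|_{2p}.
\end{equation}

\subsection{The joint log-density under a perturbed drift}
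Let $\Log r=\log(e^3+r)\ge3$ for $r\ge0$. For a random configuration $Y$ with law $f\Pi$, define
\[
\Lambda(Y)=\E(\Log f(Y))^2,\qquad \delta(Y)^2=\frac{d+\sqrt{\Lambda(Y)}}M .
\]
In particular $\KL(f\Pi\|\Pi)\le M\delta(Y)^2$.

\begin{proposition}\label{prop:glob}
Let $\mathrm dY_s=(\sD(Y_s)+\mathsf e_s)\dd s+\sqrt{2\gamma}\dd W_s$ with $Y_0\sim\Pi$, where $\mathsf e$ is progressively measurable and $\E\int_0^t|\mathsf e_s|^4\dd s<\infty$. Then
\[
\delta(Y_t)^2\le\frac{Cd}M+C\int_0^te^{-\gamma\lambda(t-s)/2}\|\mathsf e_s\|_4^2\dd s .
\]
\end{proposition}
\begin{proof}
Define $\Phi(r)=\frac12\int_0^r(\Log u)^2\dd u$ and $p(r)=r\Phi'(r)-\Phi(r)=\int_0^ru\Phi''(u)\dd u$. The function $\Phi''(r)=\Log r/(e^3+r)$ is positive and bounded, and $0\le p(r)\le r\Log r$. Since $\Log r\ge3$, the quantities $\Psi=\int\Phi(f_s)\dd\Pi$ and $\Lambda=\Lambda(Y_s)$ satisfy
\[
3/2\le\Lambda/6\le\Psi\le\Lambda/2 .
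\]

Assume first that $a=V(Y)+\mathsf e$ is bounded. Apply Lemma~\ref{lem:chain}(a), and put $\mathcal E=\int\Phi''(f)|\nabla f|^2\dd\Pi$. By Lemma~\ref{lem:drift}(e), the contribution of $V$ to $\Psi'$ is
\[
\int V\cdot\nabla p(f)\dd\Pi=-\int(\dv V-\bF\cdot V)\,p(f)\dd\Pi\le Cd\sqrt\Lambda .
\]
The integration by parts is valid because $p(f)$ and $\nabla p(f)$ belong to $L^{3/2}(\Pi)$ and the other factors grow polynomially. The contribution of $\mathsf e$ is at most
\[
\big(\E[|\mathsf e_s|^2\Log f_s(Y_s)]\big)^{1/2}\mathcal E^{1/2}\le\frac\gamma3\mathcal E+CM\|\mathsf e_s\|_4^2\sqrt\Lambda .
\]

To bound $\mathcal E$ from below, let $u=(e^3+f)\Log f$, $\bar u=\int u\dd\Pi$ and $Q=\int u\Log f\dd\Pi\ge2\Psi$. We have $|\nabla u|^2/u\le\frac{16}9\Phi''(f)|\nabla f|^2$ and $\bar u^2\le(1+e^3)Q$. The log-Sobolev inequality gives
\[
\mathcal E/\lambda\ge\int u\log u\dd\Pi-\bar u\log\bar u\ge Q-\bar u\log\bar u\ge\tfrac34Q-c_0
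\]
for an absolute constant $c_0$. Altogether,
\[
\Psi'\le-\gamma\lambda\Psi+C\sqrt\Psi\,(d+M\|\mathsf e_s\|_4^2).
\]
Dividing by $2\sqrt\Psi$ and integrating from $\Psi(0)=\Phi(1)$ proves the claim.

In general, $a\in L^4(\Omega\times[0,t])$ because $\sD$ and $V$ grow at most linearly. Truncate $a$ as in \eqref{eq:trunc}. By dominated convergence, $a^n-V(Y^n)\to\mathsf e$ in $L^4(\Omega\times[0,t])$. The functional $\Psi$ is weakly lower semicontinuous, since $\Phi$ is convex and superlinear. So the bound passes to the limit.
\end{proof}

\subsection{From the joint law to one particle}

\begin{lemma}\label{lem:self}
Let $G\in L^2(\mu^*;\mathbb H^d)$ and, with the convention $0/0=0$,
\[
S(x)=\frac{\|m_x(G)-\mu^*(G)\|}{\big(m_x(\|G\|^2)+\mu^*(\|G\|^2)\big)^{1/2}} .
\]
Then $\int\exp\big((\sqrt M S-2)_+^2/32\big)\dd\Pi\le5$.
\end{lemma}
\begin{proof}
Let $x,x'$ be independent with law $\Pi$, and put $s^2=\mu^*(\|G\|^2)$ and $n^2=m_x(\|G\|^2)+s^2$. By Markov's inequality, with probability at least $1/2$ the configuration $x'$ satisfies both $\|m_{x'}(G)-\mu^*(G)\|\le2s/\sqrt M$ and $m_{x'}(\|G\|^2)\le4s^2$. If in addition $\sqrt MS(x)>r+2$, the vectors $z_i=G(x_i)-G(x_i')$ satisfy
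\[
\Big\|\sum z_i\Big\|>r\sqrt M\,n,\qquad\sum\|z_i\|^2\le8Mn^2 .
\]
The $z_i$ are independent and symmetric. So \eqref{eq:hoeff} gives $\Pi(\sqrt MS>r+2)\le4e^{-r^2/16}$, and we integrate this tail.
\end{proof}

\begin{proposition}\label{prop:one}
Let $Z$ be exchangeable with $\delta=\delta(Z)<\infty$, and let $\nu=f_1\mu^*$ be the law of $Z^1$. Put $H=\KL(\nu\|\mu^*)$ and suppose that $\cI=\cI(\nu\|\mu^*)<\infty$. Then
\[
\E[\nabla\log f_1(Z^1)\cdot V_1(Z)]\le C\sqrt{\cI}\,\big(\delta^2+\delta H^{1/4}\big).
\]
\end{proposition}
\begin{proof}
Let $f\Pi$ be the law of $Z$. Suppose that $\Xi\ge0$ and $\int e^\Xi\dd\Pi\le5$. On $\{\Xi>2\Log f\}$ we have $f\Xi^2\le\Xi^2e^{\Xi/2}\le3e^\Xi$. Hence $\E\,\Xi(Z)^2\le4\Lambda(Z)+15$. Apply this to the exponents in Lemma~\ref{lem:drift}(f) and Lemma~\ref{lem:self}. For every $G$ as in Lemma~\ref{lem:self}, we get
\begin{equation}\label{eq:fl}
\|v(Z)\|_{L^4}\le C\delta,\qquad\|S(Z)\|_{L^4}\le C\delta .
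\end{equation}
Also $H\le\delta^2$, by superadditivity of relative entropy.

Write $v=v(Z)$ and $G=(\nabla\log f_1)\phi$. Then $\nu(\|G\|^2)=\cI$, and the quantity to be bounded is $\E\langle G(Z^1),v\rangle$. Integration by parts gives $\nu(G)=-\nu(\psi)=-\E v$. Split $G=G_1+G_2$ with $G_1=G\mathbf 1_{\{f_1\ge1/2\}}$. By exchangeability,
\begin{align*}
\E\langle G(Z^1),v\rangle={}&-\|\E v\|^2+\E\langle(m_Z-\mu^*)(G_1),v\rangle\\
&+\langle(\mu^*-\nu)(G_1),\E v\rangle+\E\langle G_2(Z^1),v-\E v\rangle .
\end{align*}
The first term is nonpositive. Since $\mu^*(\|G_1\|^2)\le2\cI$, H\"older's inequality and \eqref{eq:fl} for $G_1$ bound the second by $\|v\|_{L^4}\|S(Z)\|_{L^4}\sqrt{3\cI}\le C\delta^2\sqrt\cI$.

For the other two terms we use $\int(\sqrt{f_1}-1)^2\dd\mu^*\le H$. On $\{f_1\ge1/2\}$ we have $(f_1-1)^2/f_1\le6(\sqrt{f_1}-1)^2$. So the third term is at most $\|\E v\|\sqrt{6\cI H}\le C\delta^2\sqrt\cI$. On $\{f_1<1/2\}$ we have $f_1\le6(\sqrt{f_1}-1)^2$, so $\nu(f_1<1/2)\le6H$. H\"older's inequality bounds the fourth term by $2\|v\|_{L^4}\sqrt\cI\,(6H)^{1/4}$.
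\end{proof}

\subsection{Absorbing the error that one particle can see}
Let $R_t=\sD(X_t)-c_t$ be the local error of the algorithm. Define
\begin{equation}\label{eq:Delta}
\Delta_t=e^{-\gamma\lambda t}(Z_0-X_0)+\int_0^te^{-\gamma\lambda(t-s)}\widehat R_s\dd s,\qquad Z_t=X_t+\Delta_t .
\end{equation}
Then $Z_t$ is exchangeable, $Z_t^i$ is $\cF_t^i$-measurable, and
\begin{equation}\label{eq:dZ}
\mathrm dZ_t=\big(\sD(X_t)-R_t+\widehat R_t-\gamma\lambda\Delta_t\big)\dd t+\sqrt{2\gamma}\dd W_t .
\end{equation}

For $t\in[kh,(k+1)h)$ put $w=\sqrt{2\gamma}(W_t-W_{kh})$. For SVRG-POS$^+$ also put $l=\tau\lfloor k/\tau\rfloor$ and $\tilde w=\sqrt{2\gamma}(W_{kh}-W_{lh})$. We decompose $R=R^{(1)}+\dots+R^{(6)}$, where
\begin{align*}
R^{(1)}_t&=\sD(X_t)-\sD(\Theta_k+w)+\E[\sD(\Theta_k+w)-\sD(\Theta_k)\mid\cG_k],\\
R^{(2)}_t&=\sD(\Theta_k+w)-\E[\sD(\Theta_k+w)\mid\cG_k],\\
R^{(3)}_t&=A(\Theta_k)\zeta_k,\\
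R^{(4)}_t&=A(\Theta_l)\chi_k,\\
R^{(5)}_t&=[A(\Theta_l+\tilde w)-A(\Theta_l)]\chi_k,\\
R^{(6)}_t&=[A(\Theta_k)-A(\Theta_l+\tilde w)]\chi_k .
\end{align*}
The leading gradient noise is $\sn=R^{(3)}+R^{(4)}$.

\begin{proposition}\label{prop:Z}
For all $t\ge0$,
\[
\|R_t-\sn_t\|_8^2+\|\widehat R_t\|_8^2\le Cd\varrho,\qquad
\|\Delta_t\|_8\le C\sqrt d\,e^{-\gamma\lambda t}+C\min\{d\varrho,\sqrt{d\varrho}\}.
\]
\end{proposition}
\begin{proof}
The terms $R^{(2)}$ and $R^{(3)}$ are step-centered. The terms $R^{(4)}$ and $R^{(5)}$ are epoch-centered, because given $\cG_l^-$ the vector $\chi_k$ is centered and independent of $\tilde w$.

By \eqref{eq:lip}, Lemma~\ref{lem:drift}(c) and Lemma~\ref{lem:mom},
\[
\|R^{(1)}_t\|_8\le C\min\{hd,\sqrt{hd}\},\qquad\|R^{(2)}_t\|_8\le C\sqrt{hd}.
\]
We have $\|\tilde w\|_{16}\le C\sqrt{\tau hd}$ and $\|\Theta_k-\Theta_l-\tilde w\|_{16}\le C\tau h\sqrt d$. So Lemma~\ref{lem:drift}(b) gives
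\[
\|R^{(5)}_t\|_8\le C\varsigma\sqrt{\ell d},\qquad\|R^{(6)}_t\|_8\le C\ell\varsigma\sqrt d .
\]
The projections $\widehat R^{(j)}$ of these four terms obey the same bounds.

The other two terms become small only after projection. Given $\cG_k$, observing $X^i$ during step $k$ is equivalent to observing the process $-(s-kh)S+\sqrt{2\gamma}(W_s^i-W_{kh}^i)$, where $S=(A(\Theta_k)\zeta_k)_i$. These observations and $\cG_k$ generate a $\sigma$-field containing $\cF_t^i$. By \eqref{eq:filter} and the tower property,
\[
\|\widehat R^{(3)}_t\|_8\le C\sqrt h\,\|S\|_{L^{16}}^2\le C\sqrt h\,d/B .
\]
Next apply \eqref{eq:filter} from time $lh$, with $\cG=\cG_l^-$, $S=(A(\Theta_l)\chi_k)_i$ and $a=c^i$. For $\tau h>1$ use instead the trivial bound $C\varsigma\sqrt d$. In both cases
\[
\|\widehat R^{(4)}_t\|_8\le C\sqrt\ell\,\varsigma d .
\]

Squaring and adding proves the first claim. That claim bounds the integral in \eqref{eq:Delta} by $C\sqrt{d\varrho}$. Alternatively, apply \eqref{eq:mart} with $m=1/(\gamma\lambda)$ to the four centered terms, and the triangle inequality to the other two. This bounds the integral by
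\[
C\big(hd+h\sqrt d+hd/B+\ell\varsigma d+\ell\varsigma\sqrt d\big)\le Cd\varrho .
\]
Finally $\|Z_0-X_0\|_8\le C\sqrt d$.
\end{proof}

\subsection{Compensating for the shared minibatches}
Applying Proposition~\ref{prop:glob} directly to \eqref{eq:dZ} would not suffice, because the drift contains $\sn$, whose squared norm need not be of order $\varrho$. We use another path with the same endpoint.

\begin{proposition}\label{prop:joint}
For all $t\ge0$, $\ \delta(Z_t)^2\le Cd\,(e^{-\gamma\lambda t/2}+1/M+\varrho)$.
\end{proposition}
\begin{proof}
The case $t=0$ is immediate. Fix $t>0$, and put $r_n=2^{-n}\min\{t,1\}$ and $t_n=t-r_n$ for $n\ge0$.

\emph{Step 1: predicting the noise.}
Once the minibatches are fixed, $\zeta_k$, $\chi_k$, $R^{(3)}_u$ and $R^{(4)}_u$ are functions of $\Theta_0,\dots,\Theta_k$, where $k=\lfloor u/h\rfloor$. A suffix $[r]$ will mean that every argument $\Theta_l=X_{lh}$ is replaced by $X_{\min\{lh,r\}}$. The prediction $\sn_u[r]$ is $\cF_r$-measurable and equals $\sn_u$ when $r\ge kh$. The process $R^{(3)}[r]$ is still step-centered and $R^{(4)}[r]$ is still epoch-centered, because their arguments are known before the relevant batch is drawn.

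Let $t_0\le r\le r'\le t$ and $u\le t$, and put $O^i=\sup_{r\le s\le r'}|X_s^i-X_r^i|$. Lemma~\ref{lem:mom} and Doob's inequality give $\|O\|_{16}\le C\sqrt{d(r'-r)}$. Replacing $[r]$ by $[r']$ moves each position of particle $i$ by at most $O^i$. It therefore changes $\zeta_k^i$ and $\chi_k^i$ by at most $4LO^i$, however old the stored gradients are. Taking $r'=t$ shows that $\|\zeta_k[r]\|_{16}\le C\sqrt d$. Assumption~\ref{a3} gives $\|\chi_k[r]\|_{16}\le C\varsigma\sqrt d$ as before. By Lemma~\ref{lem:drift}(b),
\begin{equation}\label{eq:frozen}
\begin{aligned}
\|R^{(3)}_u[r]\|_8^2&\le Cd,&\|R^{(3)}_u[r']-R^{(3)}_u[r]\|_8^2&\le Cd\,(r'-r),\\
\|R^{(4)}_u[r]\|_8^2&\le Cd\varsigma^2,\quad&\|R^{(4)}_u[r']-R^{(4)}_u[r]\|_8^2&\le Cd\min\{\varsigma^2,r'-r\}\le Cd\varsigma\sqrt{r'-r}.
\end{aligned}
\end{equation}

\emph{Step 2: a correction that vanishes at both ends.}
We construct $\Gamma_s=\int_0^s(\sn_u-\su_u)\dd u$ for a progressively measurable control $\su$. On $[0,t_0)$ take $\su=\Gamma$, so that $\Gamma_s=\int_0^se^{-(s-u)}\sn_u\dd u$. By \eqref{eq:mart}, $\|\Gamma_s\|_8^2\le Cd(h+\ell\varsigma^2)\le Cd\varrho$ for $s\le t_0$. Next let
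\[
P_0=\Gamma_{t_0}+\int_{t_0}^t\sn_u[t_0]\dd u,\qquad P_n=\int_{t_{n-1}}^t\big(\sn_u[t_n]-\sn_u[t_{n-1}]\big)\dd u\quad(n\ge1),
\]
and take $\su=2P_n/r_n$ on $[t_n,t_{n+1})$, an interval of length $r_n/2$. This is admissible because $P_n$ is $\cF_{t_n}$-measurable. The sums telescope:
\[
P_0+\dots+P_n=\Gamma_{t_0}+\int_{t_0}^t\sn_u[t_n]\dd u .
\]
Once $t_n$ has passed the last grid point strictly before $t$, we have $\sn_u[t_n]=\sn_u$ for all $u<t$. Hence only finitely many $P_n$ are nonzero, and $\Gamma_t=0$.

Note that $\Gamma_{t_0}=0$ unless $r_0=1$. By \eqref{eq:mart} and \eqref{eq:frozen},
\[
\|P_0\|_8^2\le Cd\varrho\,r_0,\qquad\|P_n\|_8^2\le Cd\big(hr_n^2+\ell\varsigma r_n^{3/2}\big)\le Cd\varrho\,r_n^{3/2}\quad(n\ge1).
\]
Also $\|\int_{t_0}^s\sn_u\dd u\|_8^2\le Cd\varrho$ for $s\in[t_0,t]$, by \eqref{eq:mart}. Summing the geometric series gives
\begin{equation}\label{eq:cost}
\int_{t_0}^t\|\su_s\|_8^2\dd s=\sum_{n\ge0}\frac{2\|P_n\|_8^2}{r_n}\le Cd\varrho,\qquad\sup_{s\le t}\|\Gamma_s\|_8^2\le Cd\varrho .
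\end{equation}

\emph{Step 3: the joint law.}
The process $Y=Z+\Gamma$ has $Y_0\sim\Pi$ and $Y_t=Z_t$. By \eqref{eq:dZ}, it has the form required in Proposition~\ref{prop:glob} for the filtration $(\cF_s)$, with
\[
\mathsf e=\sD(X)-\sD(Y)-(R-\sn)+\widehat R-\gamma\lambda\Delta-\su .
\]
Since $Y-X=\Delta+\Gamma$, the bounds \eqref{eq:lip} and \eqref{eq:cost} and Proposition~\ref{prop:Z} give
\[
\|\mathsf e_s\|_4^2\le C\big(de^{-2\gamma\lambda s}+d\varrho+\|\su_s\|_8^2\,\mathbf 1_{\{s\ge t_0\}}\big).
\]
Proposition~\ref{prop:glob} and \eqref{eq:cost} finish the proof.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorems \ref{t1}, \ref{t2} and \ref{t3}]
Let $H_t$ and $\cI_t$ be the relative entropy and Fisher information of the law of $Z_t^1$, and let $\delta_t=\delta(Z_t)$. By \eqref{eq:dZ}, the drift of $Z^1$ is $-\gamma F(Z^1)+V_1(Z)+\mathsf r$, where
\[
\mathsf r_t=\sD_1(X_t)-\sD_1(Z_t)-\gamma\lambda\Delta_t^1-(R_t^1-\widehat R_t^{\,1}).
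\]
The last bracket has mean zero given $\cF_t^1$, and hence given $Z_t^1$. So \eqref{eq:lip} gives $\|\E[\mathsf r_t\mid Z_t^1]\|_{L^2}\le C\|\Delta_t\|_4$. Apply Lemma~\ref{lem:chain}(b) to the single particle $Z^1$, and use Proposition~\ref{prop:one}. For almost every $t$,
\begin{align*}
H_t'&\le-\gamma\cI_t+C\sqrt{\cI_t}\,\big(\delta_t^2+\delta_tH_t^{1/4}+\|\Delta_t\|_4\big)\\
&\le-\tfrac78\gamma\cI_t+C\big(\delta_t^4+\delta_t^2\sqrt{H_t}+\|\Delta_t\|_4^2\big)\\
&\le-\tfrac32\gamma\lambda H_t+C\big(\delta_t^4+\|\Delta_t\|_4^2\big).
\end{align*}
The last line uses $\cI_t\ge2\lambda H_t$ and Young's inequality. By Propositions \ref{prop:Z} and \ref{prop:joint},
\[
\delta_t^4+\|\Delta_t\|_4^2\le Cd^2\big(e^{-\gamma\lambda t}+(1/M+\varrho)^2\big).
\]
Since $H_0=0$, Gr\"onwall's lemma gives a bound of the same form for $H_t$. By Talagrand's inequality,
\[
\W(\mu_T,\mu^*)\le\|\Delta_{hT}\|_2+\sqrt{2H_{hT}/\lambda}\le Cd\big(e^{-\gamma\lambda hT/2}+1/M+\varrho\big).
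\]
This proves Theorems \ref{t1} and \ref{t3}, and Theorem~\ref{t2} for Option II with any deterministic snapshot times.

For Option I, condition on the sizes of the backward moves, which are independent of all other randomness. Deleting the discarded steps leaves a run of Option II. Its epoch lengths $n_1,n_2,\dots$ were drawn independently and uniformly from $\{1,\dots,\tau\}$. The output is an iterate of this run with index $T'\ge n_1+\dots+n_{T/\tau}$. Since $\mathbb P(n_1\ge\tau/2)\ge1/2$,
\[
\E e^{-\gamma\lambda hT'}\le\Big(\frac{1+e^{-\gamma\lambda h\tau/2}}2\Big)^{T/\tau}\le\exp\Big(-\frac T6\min\{\gamma\lambda h,1/\tau\}\Big).
\]
Square the conditional bound and average it, using the convexity of $\W^2(\cdot,\mu^*)$.
\end{proof}

\section{Proof of Theorem \ref{t4}}
First take $\mu^*=\mathcal N(0,1)$ and $\eta\ge1$, so that all constants depend only on $\beta$. Take $h\le1/C$ with $\gamma h\le1$. The recursion is
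\begin{equation}\label{eq:gauss}
\theta_{k+1}^{(i)}=(1-\gamma h)\theta_k^{(i)}+hV_i(\Theta_k)+\sqrt{2\gamma h}\,\xi_k^{(i)} .
\end{equation}
Let $\mathsf w=\limsup_k\W(\mu_k,\mu^*)$. Fix a Banach limit, that is, a positive shift-invariant linear extension of the limit to bounded sequences. Write $\overline\E$ for its value on a sequence of expectations indexed by $k$. Put $v=v(\Theta_k)$ and $q=\overline\E\|v\|^2$.

\emph{Step 1: upper bound on $q$.}
Here $R=R^{(1)}+R^{(2)}$. Define $\Delta$ by \eqref{eq:Delta} with $R$ in place of $\widehat R$. The proof of Proposition~\ref{prop:Z} gives $\|\Delta_t\|_8\le C(e^{-\gamma\lambda t}+h)$. The process $Y=X+\Delta$ now has drift error $\sD(X)-\sD(Y)-\gamma\lambda\Delta$, whose norm $\|\cdot\|_4$ is at most $C\|\Delta\|_8$. Proposition~\ref{prop:glob} and Talagrand's inequality give couplings of $\Theta_k$ with $\Theta_k^*\sim\Pi$ such that
\begin{equation}\label{eq:coup}
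\limsup_k\E|\Theta_k-\Theta_k^*|_M^2\le C(1/M+h^2).
\end{equation}
By Lemma~\ref{lem:drift}(f) and the triangle inequality for $\dist(\cdot,\mathcal A)$, it follows that $q\le C(1/M+h^2)$.

\emph{Step 2: lower bound on $q$.}
The function $g(y)=yK(y)$ is odd and 1-Lipschitz, and $\langle\phi(0),v\rangle=-(1+\eta^{-2})m_{\Theta_k}(g)$. Hence $\|v\|\ge|m_{\Theta_k}(g)|$. Let $z_k^{(i)}$ solve \eqref{eq:gauss} without $V$, with the same noise and starting point. These are independent centered Gaussians whose variance tends to a number $s^2\in[1,2]$. Therefore
\[
\overline\E\,m_{z_k}(g)^2\ge\frac{s^2(1+2s^2)^{-3/2}}M\ge\frac1{9M}.
\]
By convexity, $y_k=\theta_k^{(1)}-z_k^{(1)}$ satisfies $y_{k+1}^2\le(1-\gamma h)y_k^2+\gamma h\,\beta^2\|v\|^2$. So $\overline\E y_k^2\le\beta^2q$. Minkowski's inequality gives $\sqrt q\ge1/(3\sqrt M)-\beta\sqrt q$, that is,
\[
q\ge\frac1{9(1+\beta)^2M}.
\]

\emph{Step 3: the second moment.}
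Let $m=\overline\E(\theta_k^{(1)})^2$ and $P=\overline\E[\theta_k^{(1)}V_1(\Theta_k)]$. Squaring \eqref{eq:gauss} and using shift invariance gives
\begin{equation}\label{eq:second}
(2\gamma-\gamma^2h)(m-1)=\gamma^2h+2(1-\gamma h)P+h\,\overline\E V_1^2 .
\end{equation}
Here $|m-1|\le C\mathsf w$ and $\overline\E V_1^2\le q$. By Lemma~\ref{lem:drift}(d),
\[
P+q=\overline\E\langle\mu^*(\phi'),v\rangle+\overline\E\langle(m_{\Theta_k}-\mu^*)(\phi'),v\rangle .
\]
By \eqref{eq:psi}, $\|\E v\|=\|\mu_k(\psi)-\mu^*(\psi)\|\le C\W(\mu_k,\mu^*)$. So the first term has absolute value at most $C\mathsf w$. The map $\phi'$ is $\sqrt3\,\eta^{-2}$-Lipschitz, so
\[
\|(m_{\Theta_k}-\mu^*)(\phi')\|_{L^2}\le\sqrt3\,\eta^{-2}\big(\|\Theta_k-\Theta_k^*\|_2+M^{-1/2}\big).
\]
By \eqref{eq:coup} and Step 1, the second term has absolute value at most $C\eta^{-2}(1/M+h^2)$. Substituting in \eqref{eq:second},
\[
|\gamma^2h-2q|\le C\mathsf w+C(\eta^{-2}+h)(1/M+h^2).
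\]
Now use both bounds on $q$. For $\eta\ge\eta_0$ and $h\le h_1$, with $\eta_0$ large and $h_1$ small, there are $0<c_1\le C_1$ depending only on $\beta$ such that
\[
\mathsf w\ge\max\{c_1/M-C_1h,\ c_1h-C_1/M\}.
\]

\emph{Step 4: the intermediate range.}
The last inequality proves the theorem for $\mathcal N(0,1)$ unless $c_1/(2C_1)<Mh<2C_1/c_1$. In that case take the target $\mathcal N(0,1/a)$ with $a=4C_1^2/c_1^2$, and let $h_0=h_1/a$. Multiplying the particles by $\sqrt a$ gives \eqref{eq:gauss} with step size $ah$ and bandwidth $\sqrt a\,\eta$. Since $Mah\ge2C_1/c_1$, the error in the original units is at least $c_1\sqrt a\,h/2$. In this range of $Mh$, that is at least $c(1/M+h)$. \qed

\section{Further discussion of complexity}
Fix $d$, $\kappa$ and a constant batch size. Table~\ref{tab} lists the resources that guarantee $\W(\mu_T,\mu^*)\le\varepsilon$ for SAGA-POS. The last column counts evaluations of the $F_j$ over all particles, namely $M(N+BT)$. By Theorem~\ref{t2}, the second row also applies to SVRG-POS with Option II and $\tau=N$, which stores only $\mathcal O(Md)$ numbers. The bound \eqref{eq:old} needs $M\gtrsim\varepsilon^{-2}$ whatever the value of $\alpha$.

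\begin{table}[ht]
\centering
\caption{Sufficient resources for SAGA-POS, up to constants and logarithms.}\label{tab}
\begin{tabular}{lccc}
\toprule
Analysis&Particles&Iterations&Gradient evaluations\\
\midrule
\cite{ZZC}, with $\alpha=0$&$\varepsilon^{-2}$&$N+\varepsilon^{-2}$&$N\varepsilon^{-2}+\varepsilon^{-4}$\\
Theorem~\ref{t1}&$\varepsilon^{-1}$&$\varepsilon^{-1}$&$N\varepsilon^{-1}+\varepsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with SPOS without variance reduction}
When $\tau=1$, the correction term of SVRG-POS$^+$ vanishes, and the algorithm is ordinary SPOS with batch size $b$. It no longer depends on $B$, so we may let $B\to\infty$ in Theorem~\ref{t3}. This gives
\[
\W(\mu_T,\mu^*)\le Cd\left[\exp\Big(-\frac{\lambda hT}{2\beta}\Big)+\frac1M+h\Big(1+\frac{d\sigma^2}b\Big)\right].
\]
Ordinary SPOS is thus also of first order, uniformly in $T$ and $M$. Its constant and its admissible step size depend on the noise level $\sigma/\sqrt b$. In these bounds, the benefit of SAGA-POS and SVRG-POS is that this dependence disappears, together with the need for Assumption~\ref{a3}.

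\end{document}
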